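\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\mleq}{\preccurlyeq}
\newcommand{\mgeq}{\succcurlyeq}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Eq}{\overline{\mathbb E}}
\renewcommand{\P}{\mathbb P}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\risk}{\mathcal E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hS}{\wh\Sigma}
\newcommand{\hH}{\wh H}
\newcommand{\dtwo}{d^{(2)}_\lambda}

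\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A sharp analysis of ridge regression with Markovian design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the risk bound of Mourtada and Rosasco for ridge regression from independent samples to Markov chains, and sharpen both of its terms.
If the covariates are bounded by $R$, and the chain and its time reversal mix in time $\tau$, the expected excess risk equals the fixed-design bias-variance formula up to a factor $1+O(\tau R^2/(\lambda n))$ as soon as $\lambda\geq\tau R^2/n$.
No dimension or logarithm appears.
A second bound allows misspecified and autoregressive responses.
For a general uniformly ergodic chain, both bounds hold with an exponentially small remainder, which we show cannot be omitted.
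\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a square-integrable random pair in $\R^d\times\R$.
The risk of a parameter $\theta\in\R^d$ is $L(\theta)=\E[(Y-\ip{\theta}{X})^2]$.
If $\theta^*$ minimizes $L$ and $\Sigma=\E[XX^\top]$, its excess risk is
\[
\risk(\theta)=L(\theta)-L(\theta^*)=\ip{\Sigma(\theta-\theta^*)}{\theta-\theta^*}.
\]
We observe pairs $(X_1,Y_1),\dots,(X_n,Y_n)$, each distributed as $(X,Y)$ but not necessarily independent.
For $\lambda>0$, the ridge estimator is
\[
\wh\theta_\lambda=(\hS+\lambda)^{-1}\frac1n\sum_{t=1}^nY_tX_t,
\qquad \hS=\frac1n\sum_{t=1}^nX_tX_t^\top .
\]
Its population version is $\theta_\lambda=(\Sigma+\lambda)^{-1}\Sigma\theta^*$.
We measure approximation error and dimension by
\begin{align*}
B_\lambda=\risk(\theta_\lambda)\ &\leq\ A_\lambda=\inf_\theta\{\risk(\theta)+\lambda\norm\theta^2\}=B_\lambda+\lambda\norm{\theta_\lambda}^2,\\
\dtwo=\tr[\Sigma^2(\Sigma+\lambda)^{-2}]\ &\leq\ d_\lambda=\tr[\Sigma(\Sigma+\lambda)^{-1}].
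\end{align*}
For an independent sample with $\norm X\leq R$, $\E[Y|X]=\ip{\theta^*}X$ and $\Var(Y|X)\leq\sigma^2$, Mourtada and Rosasco~\cite[Theorem~1]{MR} proved that
\begin{equation}\label{eq:MR}
\E[\risk(\wh\theta_\lambda)]\leq\Big(1+\frac{R^2}{\lambda n}\Big)^2A_\lambda+\Big(1+\frac{R^2}{\lambda n}\Big)\frac{\sigma^2d_\lambda}n .
\end{equation}
Their proof avoids the logarithm that comes with matrix concentration by using the exchangeability of the sample.

Our purpose is to obtain such a bound when the data form a trajectory of a Markov chain, so that exchangeability is lost.
Let $\tau$ be the mixing time and $\kappa=\tau R^2/(\lambda n)$.
For a reversible chain, homoscedastic noise and $\kappa\leq1$, our main result (Theorem~\ref{thm:main}) reads
\begin{equation}\label{eq:intro}
\E[\risk(\wh\theta_\lambda)]=(1+O(\kappa))\Big(B_\lambda+\frac{\sigma^2\dtwo}n\Big),
\end{equation}
with a universal implied constant.
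Theorem~\ref{thm:general} gives an upper bound without any model for the responses.
Both theorems hold for all $n$ and $\lambda$, and for all stationary uniformly ergodic chains, with a remainder term that disappears when the reversed chain also mixes in time $\tau$.
Proposition~\ref{prop:examples} shows that neither a spectral gap nor forward mixing alone is enough for a bound of the form~\eqref{eq:MR}.
The main new tool is Lemma~\ref{lem:transfer}, which compares the population and empirical norms of a stable random vector.

\paragraph*{Notation.}
We write $\mleq$ for the order on symmetric matrices, $\norm v_S^2=\ip{Sv}v$ for $S\mgeq0$, and
\[
H=\Sigma+\lambda,\qquad \hH=\hS+\lambda,\qquad u=\theta^*-\theta_\lambda .
\]
Thus $\Sigma u=\lambda\theta_\lambda$ and $B_\lambda=\norm u_\Sigma^2$.
Intervals are finite sets of consecutive integers.
For an interval $W$, we set $\hS_W=n^{-1}\sum_{i\in W\cap[1,n]}X_iX_i^\top$ and $\hH_{\setminus W}=\hH-\hS_W$.
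The letters $C,c$ denote positive universal constants that may change from line to line; $C_s,c_s$ depend only on $s$.
Total variation distances take values in $[0,1]$.

\section{Risk analysis along a Markov chain}

\paragraph*{Assumptions.}
The following two conditions on the design are in force throughout.

\begin{assumption}\label{ass:bounded}
$\norm X\leq R$ almost surely.
\end{assumption}

\begin{assumption}\label{ass:markov}
$X_t=\varphi(Z_t)$, where $\varphi$ is measurable and $(Z_t)_{t\in\Z}$ is a stationary Markov chain on a standard Borel space, with kernel $P$ and marginal $\pi$.
For some integer $\tau\geq1$,
\[
\tv{P^\tau(z,\cdot)-\pi}\leq1/4\qquad\text{for $\pi$-almost every $z$.}
\]
\end{assumption}

We say that mixing is \emph{two-sided} if the kernel $P_*$ of the time-reversed chain satisfies the same inequality.
This is automatic for reversible chains, and in particular for independent samples, where $\tau=1$.
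To treat both cases together, we set
\[
p=1\ \text{ if mixing is two-sided},\qquad p=2\ \text{ otherwise.}
\]
Several of our estimates only involve correlations.
Let $\tau_0\geq1$ be the smallest number such that $\Var(\sum_{t=1}^\ell f(X_t))\leq\tau_0\,\ell\,\Var f(X)$ for all $\ell\leq n$ and all square-integrable $f$.
It equals $1$ for independent samples, and $\tau_0\leq14\tau$ in general (Lemma~\ref{lem:mixing}).
We put
\[
\kappa=\frac{\tau R^2}{\lambda n},\qquad
\kappa_0=\frac{\tau_0R^2}{\lambda n}\leq14\kappa,\qquad
N=\frac n\tau,
\]
so that $R^2/\lambda=\kappa N$.
Applying the definition of $\tau_0$ to the coordinates of $\ip wXX$ gives
\begin{equation}\label{eq:second}
\E\norm{(\hS-\Sigma)w}^2\leq\kappa_0\lambda\norm w_\Sigma^2\qquad\text{for all }w\in\R^d .
\end{equation}
The last assumption is used in Theorem~\ref{thm:main} only.
It holds in the setting of~\eqref{eq:MR}.

\begin{assumption}\label{ass:noise}
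Given $X_1,\dots,X_n$, the vector with entries $\eps_t=Y_t-\ip{\theta^*}{X_t}$, $1\leq t\leq n$, has mean zero and covariance matrix at most $\sigma^2I_n$.
\end{assumption}

\paragraph*{The well-specified case.}
We first separate the approximation error from the fluctuations around $\theta_\lambda$.

\begin{lemma}[Error decomposition]\label{lem:decomp}
Let $\xi$ be a centered, square-integrable random vector, which may depend on the sample, and let $\delta=\hH^{-1}\xi$. Then
\[
(1-\kappa_0)B_\lambda-\lambda\E\norm\delta^2
\leq\E[\risk(\theta_\lambda+\delta)]
\leq(1+\kappa_0)B_\lambda+\E\norm\delta_H^2 .
\]
\end{lemma}

\begin{proof}
We have $\risk(\theta_\lambda+\delta)=B_\lambda-2\ip\delta{\Sigma u}+\norm\delta_\Sigma^2$.
Let $w=H^{-1}\Sigma u$, which satisfies $\norm w_\Sigma\leq\norm u_\Sigma$.
Then $\ip\delta{\Sigma u}=\ip\delta{Hw}=\ip\xi w+\ip\delta{(\Sigma-\hS)w}$.
The first term is centered, so by~\eqref{eq:second},
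\[
2\,|\E\ip\delta{\Sigma u}|
\leq\lambda\E\norm\delta^2+\lambda^{-1}\E\norm{(\Sigma-\hS)w}^2
\leq\lambda\E\norm\delta^2+\kappa_0B_\lambda .\qedhere
\]
\end{proof}

The next lemma shows that~\eqref{eq:second} alone determines the variance term.

\begin{lemma}\label{lem:variance}
Let $S\mgeq0$ be a random matrix such that $\E S=\Sigma$ and, for some $\gamma\geq0$, $\E\norm{(S-\Sigma)w}^2\leq\gamma\lambda\norm w_\Sigma^2$ for all $w$.
Let $G=(S+\lambda)^{-1}$. Then
\begin{gather}
H^{-1}\mleq\E G\mleq\Big(\frac\Sigma{1+\gamma}+\lambda\Big)^{-1}\mleq(1+\gamma)H^{-1},\label{eq:resolvent}\\
(1+\gamma)^{-2}\,\dtwo\leq\E\,\tr[\Sigma GSG]\leq(1+\gamma)\,\dtwo .\label{eq:variance}
\end{gather}
\end{lemma}

\begin{proof}
For all $v,w\in\R^d$,
\[
2\ip vw-\norm w^2_{S+\lambda}\leq\norm v_G^2\leq\norm w_S^2+\lambda^{-1}\norm{v-Sw}^2 .
\]
The first inequality is $\norm{w-Gv}_{S+\lambda}^2\geq0$.
For the second, write $\ip vz\leq\norm w_S\norm z_S+\norm{v-Sw}\norm z$, apply Cauchy--Schwarz, and maximize over $\norm z_{S+\lambda}\leq1$.
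Taking expectations in the first inequality with $w=H^{-1}v$ gives $\E G\mgeq H^{-1}$.
In the second, take $w=(\Sigma+\lambda')^{-1}v$ with $\lambda'=(1+\gamma)\lambda$.
Since $v-\Sigma w=\lambda'w$,
\[
\E\norm v_G^2\leq(1+\gamma)\norm w_\Sigma^2+\lambda^{-1}\lambda'^2\norm w^2
=(1+\gamma)\ip{(\Sigma+\lambda')^{-1}v}v .
\]
This proves~\eqref{eq:resolvent}.

Next, $(G-H^{-1})^2\mgeq0$ and $\E G\mgeq H^{-1}$ imply
\[
\E\,\tr[\Sigma G^2]\geq2\,\tr[\Sigma H^{-1}\E G]-\tr[\Sigma H^{-2}]\geq\tr[\Sigma H^{-2}].
\]
Let $x_1,\dots,x_d\in[0,1]$ be the eigenvalues of $\Sigma H^{-1}$.
From $GSG=G-\lambda G^2$ and~\eqref{eq:resolvent},
\[
\E\,\tr[\Sigma GSG]\leq\sum_j\Big(\frac{(1+\gamma)x_j}{1+\gamma(1-x_j)}-x_j(1-x_j)\Big)
=\sum_jx_j^2\Big(1+\frac\gamma{1+\gamma(1-x_j)}\Big)\leq(1+\gamma)\dtwo .
\]
For the lower bound, let $M=\Sigma^{1/2}GS^{1/2}$ and $M_0=\Sigma^{1/2}H^{-1}S^{1/2}$.
Then $\tr[MM^\top]=\tr[\Sigma GSG]$ and $\E\,\tr[M_0M_0^\top]=\dtwo$, while by~\eqref{eq:resolvent},
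\[
\E\,\tr[MM_0^\top]=\tr[\Sigma H^{-1}(I-\lambda\E G)]\geq\tr[\Sigma H^{-1}\Sigma(\Sigma+\lambda')^{-1}]\geq\dtwo/(1+\gamma).
\]
The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

Correlations do not suffice to control the bias, as Proposition~\ref{prop:examples} will show.
We use weights that make the past of the chain exactly independent of its later future.
They are a form of regeneration~\cite{AN,Num}, and are constructed in Appendix~\ref{app:mixing}.

\begin{lemma}\label{lem:weights}
Let $s\in(0,1/6]$ and $m=2\tau\lceil\log_2(2/s)\rceil$.
There are random variables $q_t=q(Z_t,Z_{t+m})\in[0,1]$, with $\E q_t\geq1-s$, such that:
\begin{enumerate}
\item[(i)] Under the probability measure proportional to $q_t\,d\P$, the process $(Z_i)_{i\leq t}$ has its original law and is independent of $(Z_i)_{i\geq t+m}$.
\item[(ii)] Let $\Gamma$ be the event $\{n^{-1}\sum_{t=1}^nq_t<1-3s\}$.
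If $J\subset[1,n]$ is an interval with $|J|\leq m$ and $F\geq0$ is a function of $(Z_i)_{i\in J}$, then $\E[F\ind_\Gamma]\leq Ce^{-c_sN}\norm F_{L^p}$.
\end{enumerate}
\end{lemma}

The weight $q_t$ removes the dependence between $X_t$ and the future.
Removing the dependence on the past by deleting one long window would cost a logarithm.
We instead telescope over windows of increasing length.

\begin{lemma}\label{lem:transfer}
Let $a$ be a square-integrable random vector.
For each interval $W$, let $a^W$ be a function of $(Z_i)_{i\notin W}$.
Suppose that for some $\Delta\geq0$ and every $W$,
\begin{equation}\label{eq:stable}
\frac{R^2}n\sum_{t=1}^n\E\norm{a-a^{t+W}}^2\leq\Big(1+\frac{|W|}\tau\Big)^2\Delta^2 .
\end{equation}
Then, with $s$ and $\Gamma$ as in Lemma~\ref{lem:weights},
\[
\E[\norm a_\Sigma^2\ind_{\Gamma^c}]\leq\frac{1+s}{1-3s}\,\E\norm a_{\hS}^2+C_s\Delta^2 .
\]
\end{lemma}

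\begin{proof}
Write $\Eq[F_t]=n^{-1}\sum_{t=1}^n\E[q_tF_t]$.
For families $b=(b_t)$ and $b'=(b'_t)$ of square-integrable random vectors, define
\begin{gather*}
Q(b,b')=\Eq\big[\ip{b_t}{X_t}\ip{b'_t}{X_t}-\ip{\Sigma b_t}{b'_t}\big],\\
\mathcal N(b)^2=\Eq\big[\ip{b_t}{X_t}^2+\norm{b_t}_\Sigma^2\big],\qquad
\mathcal M(b)^2=2R^2\,\Eq\norm{b_t}^2 .
\end{gather*}
The form $Q$ is symmetric and bilinear, $\mathcal N\leq\mathcal M$ are seminorms, and $|Q(b,b')|\leq\mathcal M(b)\mathcal N(b')$.

For $k\geq0$, let $W_k=[1-km,m-1]$.
We claim that if $b_t$ and $b'_t$ are functions of $(Z_i)_{i\notin t+W_k}$ for each $t$, then
\begin{equation}\label{eq:gain}
|Q(b,b')|\leq2^{-k/2}\mathcal M(b)\,\mathcal N(b') .
\end{equation}
By Lemma~\ref{lem:weights}(i), under the measure weighted by $q_t$, the conditional law of $Z_t$ given $(Z_i)_{i\notin t+W_k}$ is $\mu_t=P^{km}(Z_{t-km},\cdot)$.
Therefore
\[
Q(b,b')=\Eq\int\ip{b_t}\varphi\ip{b'_t}\varphi\,d(\mu_t-\pi),\qquad
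\mathcal N(b')^2=\Eq\int\ip{b'_t}\varphi^2\,d(\mu_t+\pi).
\]
The measure $|\mu_t-\pi|$ is dominated by $\mu_t+\pi$, and its mass is at most $2^{1-k}$ by Lemma~\ref{lem:mixing}.
Hence the first integral is at most
$R\norm{b_t}\,2^{(1-k)/2}\big(\int\ip{b'_t}\varphi^2\,d(\mu_t+\pi)\big)^{1/2}$ in absolute value.
Cauchy--Schwarz for $\Eq$ gives~\eqref{eq:gain}.

Regard $a$ as a family that does not depend on $t$, and let $a_k=(a^{t+W_k})_t$.
By~\eqref{eq:stable} and $q_t\leq1$, we have $\mathcal M(a-a_k)\leq C_s(k+1)\Delta$.
In particular, \eqref{eq:gain} shows that $Q(a_k,a_k)\to0$, so
\[
Q(a,a)=Q(a-a_0,a+a_0)+\sum_{k\geq0}Q(a_k-a_{k+1},a_k+a_{k+1}).
\]
Since $W_k\subset W_{k+1}$, inequality~\eqref{eq:gain} applies to the $k$-th term of the series. It follows that
\[
|Q(a,a)|\leq C_s\sum_{k\geq0}2^{-k/2}(k+1)\Delta\,\big(\mathcal N(a)+(k+1)\Delta\big)
\leq\frac s{2+s}\,\mathcal N(a)^2+C_s\Delta^2 .
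\]
Rearranging gives $\Eq\norm a_\Sigma^2\leq(1+s)\,\Eq\ip a{X_t}^2+C_s\Delta^2$.
Finally, $\Eq\ip a{X_t}^2\leq\E\norm a_{\hS}^2$, and $\Eq\norm a_\Sigma^2\geq(1-3s)\E[\norm a_\Sigma^2\ind_{\Gamma^c}]$ by definition of $\Gamma$.
\end{proof}

To check~\eqref{eq:stable}, note that $\hH_{\setminus W}\mgeq\lambda$, that $\hS_W\mleq|W|R^2/n$, and that $\sum_t\hS_{t+W}\mleq|W|\hS$.
Thus, for every vector $v$,
\begin{equation}\label{eq:window}
\frac{R^2}n\sum_{t=1}^n\big\|\hH_{\setminus(t+W)}^{-1}\hS_{t+W}v\big\|^2
\leq\frac{|W|R^4}{\lambda^2n^2}\sum_{t=1}^n\norm v^2_{\hS_{t+W}}
\leq\Big(\frac{|W|}\tau\Big)^2\kappa^2\norm v_{\hS}^2 .
\end{equation}
We can now control the bias, which is the excess risk of the noiseless estimator $\wt\theta=\hH^{-1}\hS\theta^*$.

\begin{lemma}\label{lem:bias}
For every $\lambda>0$, we have $\E[\risk(\wt\theta)]\geq(1-2\kappa_0)B_\lambda$ and
\[
\E[\risk(\wt\theta)]\leq(1+C\kappa)B_\lambda+C\kappa^2\min\{A_\lambda,(1+\kappa)B_\lambda\}
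+C\kappa^2e^{-cN}\norm{\ip uX}_{L^{2p}}^2 .
\]
\end{lemma}

\begin{proof}
Let $\delta=\wt\theta-\theta_\lambda=\hH^{-1}(\hS-\Sigma)u$. By~\eqref{eq:second},
\begin{equation}\label{eq:insample}
\E\norm\delta_{\hS}^2+\lambda\E\norm\delta^2=\E\norm{(\hS-\Sigma)u}^2_{\hH^{-1}}\leq\kappa_0B_\lambda .
\end{equation}
The lower bound now follows from Lemma~\ref{lem:decomp}.
For the upper bound, it remains to control $\E\norm\delta_\Sigma^2$.

Let $T=\E\norm{\wt\theta-\theta^*}^2_{\hS}$.
Since $\wt\theta$ minimizes $\norm{\theta-\theta^*}^2_{\hS}+\lambda\norm\theta^2$, comparison with $\theta_\lambda$ gives $T\leq A_\lambda$.
Since $\wt\theta-\theta^*=\delta-u$, inequality~\eqref{eq:insample} gives $T\leq2(1+\kappa_0)B_\lambda$.
Now set $\delta^W=\hH_{\setminus W}^{-1}(\hS-\hS_W)\theta^*-\theta_\lambda$, a function of $(Z_i)_{i\notin W}$. Then
\[
\delta-\delta^W=\hH_{\setminus W}^{-1}\hS_W(\theta^*-\wt\theta).
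\]
By~\eqref{eq:window}, condition~\eqref{eq:stable} holds for $a=\delta$ with $\Delta^2=\kappa^2T$.
Lemma~\ref{lem:transfer} with $s=1/6$ yields
\[
\E[\norm\delta_\Sigma^2\ind_{\Gamma^c}]\leq C\kappa_0B_\lambda+C\kappa^2T .
\]
On $\Gamma$, we use the crude bound
\[
\norm\delta_\Sigma^2\leq\frac{R^2}{\lambda^2}\norm{(\hS-\Sigma)u}^2
\leq2\kappa^2N^2\cdot\frac1n\sum_{t=1}^n\big(\ip u{X_t}^2+B_\lambda\big).
\]
Applying Lemma~\ref{lem:weights}(ii) to each summand gives $\E[\norm\delta_\Sigma^2\ind_\Gamma]\leq C\kappa^2N^2e^{-cN}\norm{\ip uX}^2_{L^{2p}}$.
The factor $N^2$ is absorbed by decreasing $c$.
We conclude by Lemma~\ref{lem:decomp} and $\kappa_0\leq14\kappa$.
\end{proof}

Lemmas~\ref{lem:variance} and~\ref{lem:bias} together give the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:bounded}, \ref{ass:markov} and~\ref{ass:noise}, for all $n\geq1$ and $\lambda>0$,
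\begin{equation}\label{eq:main}
\E[\risk(\wh\theta_\lambda)]\leq(1+C\kappa)B_\lambda+C\kappa^2\min\{A_\lambda,(1+\kappa)B_\lambda\}
+(1+\kappa_0)\frac{\sigma^2\dtwo}n+\rho ,
\end{equation}
where $\rho=0$ if mixing is two-sided, and $\rho=C\kappa^2e^{-cn/\tau}\norm{\ip{\theta^*-\theta_\lambda}X}^2_{L^4}$ otherwise.
If the covariance matrix in Assumption~\ref{ass:noise} equals $\sigma^2I_n$, then also
\[
\E[\risk(\wh\theta_\lambda)]\geq(1-2\kappa_0)\Big(B_\lambda+\frac{\sigma^2\dtwo}n\Big).
\]
\end{theorem}

\begin{proof}
We have $\wh\theta_\lambda=\wt\theta+\hH^{-1}n^{-1}\sum_t\eps_tX_t$.
Conditioning on the design gives
\[
\E[\risk(\wh\theta_\lambda)]\leq\E[\risk(\wt\theta)]+\frac{\sigma^2}n\,\E\,\tr[\Sigma\hH^{-1}\hS\hH^{-1}],
\]
with equality when the covariance is $\sigma^2I_n$.
Apply Lemma~\ref{lem:bias}, and Lemma~\ref{lem:variance} with $S=\hS$ and $\gamma=\kappa_0$, noting that $(1+\kappa_0)^{-2}\geq1-2\kappa_0$.
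When $p=1$, the last term in Lemma~\ref{lem:bias} is at most $C\kappa^2B_\lambda$ and is absorbed by the preceding one.
\end{proof}

\paragraph*{Arbitrary responses.}
We now drop Assumption~\ref{ass:noise}, and suppose only that $Y_t=y(Z_t)$ for some $y\in L^2(\pi)$.
The model may be misspecified, and the noise may influence later covariates.
Define the centered vectors
\[
g_t=(Y_t-\ip{\theta_\lambda}{X_t})X_t-\lambda\theta_\lambda,\qquad
\bar g_W=\frac1n\sum_{i\in W\cap[1,n]}g_i,\qquad \bar g=\bar g_{[1,n]},
\]
so that $\wh\theta_\lambda-\theta_\lambda=\hH^{-1}\bar g$.
The role of $\sigma^2d_\lambda$ is played by $V=V_1$, where
\[
V_j=\max_{1\leq\ell\leq n}\frac1\ell\,\Big\|\,\norm{g_1+\dots+g_\ell}^2_{H^{-1}}\Big\|_{L^j},\qquad j=1,2 .
\]
One more estimate is needed to verify~\eqref{eq:stable}.

\begin{lemma}\label{lem:local}
For every interval $W$,
\[
\E\norm{\bar g_W}^2_{\hH_{\setminus W}^{-1}}\leq C(1+\kappa)\Big(1+\frac{|W|}\tau\Big)\frac{|W|}{n^2}\,\big(V+e^{-cN}V_p\big).
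\]
\end{lemma}

\begin{proof}
We may assume that $\emptyset\neq W\subset[1,n]$.
The variable $F=\norm{\bar g_W}^2_{H^{-1}}$ satisfies $\norm F_{L^j}\leq|W|V_j/n^2$.
Since $\Sigma\mleq R^2$, every $S\mgeq0$ satisfies
\begin{equation}\label{eq:crude}
(S+\lambda)^{-1}\mleq\lambda^{-1}\mleq(1+\kappa N)H^{-1}.
\end{equation}
This proves the claim when $n\leq16(|W|+\tau)$.

Otherwise, let $\ell=\lceil n/8\rceil$.
At least $15n/32\geq2\ell$ indices of $[1,n]$ lie on one side of $W$.
So there is an interval $J\subset[1,n]$ with $|J|=\ell$, at distance at least $\ell$ from $W$.
The matrix $S=\ell^{-1}\sum_{i\in J}X_iX_i^\top$ satisfies $\hH_{\setminus W}\mgeq(S+\lambda)/8$, as well as the hypotheses of Lemma~\ref{lem:variance} with $\gamma=8\kappa_0$.
Let $\beta$ be the total variation distance between the law of $(Z_i)_{i\in J}$ and its conditional law given $(Z_i)_{i\in W}$.
By~\eqref{eq:resolvent} and~\eqref{eq:crude},
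\[
\E\big[\norm{\bar g_W}^2_{\hH_{\setminus W}^{-1}}\,\big|\,(Z_i)_{i\in W}\big]\leq8\big(1+8\kappa_0+(1+\kappa N)\beta\big)F .
\]
By the Markov property and Lemma~\ref{lem:mixing}, $\beta\leq2^{-\lfloor\ell/\tau\rfloor}$ almost surely if mixing is two-sided, and $\E\beta^2\leq\E\beta\leq2^{-\lfloor\ell/\tau\rfloor}$ in general.
In both cases $\E[\beta F]\leq Ce^{-cN}\norm F_{L^p}$.
Take expectations, and absorb the factor $N$ by decreasing $c$.
\end{proof}

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{ass:bounded} and~\ref{ass:markov} hold, and let $Y_t=y(Z_t)$ with $y\in L^2(\pi)$.
For all $n\geq1$, $\lambda>0$ and $\eta\in(0,1)$,
\begin{equation}\label{eq:general}
\E[\risk(\wh\theta_\lambda)]\leq(1+\kappa_0)B_\lambda+\big(1+\eta+C_\eta(\kappa+\kappa^4)\big)\frac Vn+\rho',
\end{equation}
where $\rho'=0$ if mixing is two-sided, and otherwise
\[
\rho'=C_\eta\,\kappa^2(1+\kappa)\,e^{-c_\eta n/\tau}\,\norm{Y-\ip{\theta_\lambda}X}^2_{L^4}.
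\]
\end{theorem}

\begin{proof}
Let $\delta=\hH^{-1}\bar g$, $D=\E\norm\delta_H^2$ and $\wh D=\E\norm\delta^2_{\hH}$; both expectations are finite.
By Lemma~\ref{lem:decomp}, it suffices to bound $D$.
Choose $s\in(0,1/6]$ such that $(1+s)^2/(1-3s)^2\leq1+\eta$.
Write $U=\kappa(1+\kappa)(V+e^{-c_sN}V_p)/n$, with $c_s$ small enough.

The vector $\delta^W=\hH_{\setminus W}^{-1}(\bar g-\bar g_W)$ is a function of $(Z_i)_{i\notin W}$, and
\[
\delta-\delta^W=\hH_{\setminus W}^{-1}\bar g_W-\hH_{\setminus W}^{-1}\hS_W\delta .
\]
For the first term, we use $R^2\norm{\hH_{\setminus W}^{-1}\bar g_W}^2\leq\kappa N\norm{\bar g_W}^2_{\hH_{\setminus W}^{-1}}$ and Lemma~\ref{lem:local}.
For the second, we use~\eqref{eq:window}.
This shows that~\eqref{eq:stable} holds for $a=\delta$ with $\Delta^2=CU+2\kappa^2\wh D$.

To handle $\Gamma$, split $[1,n]$ into $K\leq1+N$ intervals $J_1,\dots,J_K$ of length at most $m$.
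By~\eqref{eq:crude},
\[
\norm\delta_\Sigma^2\leq\kappa N\norm{\bar g}^2_{\hH^{-1}}\leq\kappa N(1+\kappa N)K\sum_{k=1}^K\norm{\bar g_{J_k}}^2_{H^{-1}} .
\]
The $L^p$ norms of the summands add up to at most $V_p/n$.
Lemma~\ref{lem:weights}(ii) therefore gives $\E[\norm\delta_\Sigma^2\ind_\Gamma]\leq C_sU$, the powers of $N$ being absorbed by the exponential.
Together with Lemma~\ref{lem:transfer}, this yields
\[
D\leq\alpha\wh D+C_sU,\qquad\alpha=\frac{1+s}{1-3s}+C_s\kappa^2 .
\]
Moreover, $\wh D=\E\ip\delta{\bar g}\leq(DV/n)^{1/2}$, so that $\alpha\wh D\leq D/2+\alpha^2V/(2n)$.
Hence $D\leq\alpha^2V/n+C_sU$, which proves~\eqref{eq:general} when $p=1$.

When $p=2$, let $r=Y-\ip{\theta_\lambda}X$.
Each $g_t$ is distributed as $rX-\E[rX]$, so Minkowski's inequality gives $V_2/n\leq4(R^2/\lambda)\norm r^2_{L^4}=4\kappa N\norm r_{L^4}^2$.
The contribution of $V_2$ is thus at most $\rho'$.
\end{proof}

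\section{Discussion}

\paragraph*{Comments on the bounds~\eqref{eq:main} and~\eqref{eq:general}.}
Under two-sided mixing, the right-hand side of~\eqref{eq:main} is at most
\[
(1+C\kappa)^2A_\lambda+(1+\kappa_0)\,\sigma^2d_\lambda/n .
\]
For $\tau=\tau_0=1$ this is~\eqref{eq:MR}, apart from the numerical constant $C$, which we have not tried to optimize.
For $\kappa\leq1$, Theorem~\ref{thm:main} gives the two-sided estimate~\eqref{eq:intro}.
The term $\lambda\norm{\theta_\lambda}^2$, identified in~\cite{MR} as a source of suboptimality, is then absent, and $\dtwo$ replaces $d_\lambda$.
In particular, the sample size in the leading terms is not divided by the mixing time.

Theorem~\ref{thm:general} gives a similar conclusion for martingale noise.
Suppose that $\eps_t=Y_t-\ip{\theta^*}{X_t}$ has mean zero and variance at most $\sigma^2$ given $X_t$ and $(Z_i)_{i<t}$.
We have $g_t=\eps_tX_t+(X_tX_t^\top-\Sigma)u$, and the vectors $\eps_tX_t$ are martingale differences. Therefore
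\[
(V/n)^{1/2}\leq(\sigma^2d_\lambda/n)^{1/2}+(\kappa_0B_\lambda)^{1/2}.
\]
For $\kappa\leq1$ and any $\eta\in(0,1)$, it follows that
\[
\E[\risk(\wh\theta_\lambda)]\leq(1+\eta+C_\eta\kappa)\Big(B_\lambda+\frac{\sigma^2d_\lambda}n\Big)+\rho' .
\]
This covers stationary nonlinear autoregressions $Y_t=\ip{\theta^*}{\Phi(Y_{t-1})}+\eps_t$ with a bounded feature map $\Phi$ and i.i.d.\ Gaussian innovations.

Three features of~\eqref{eq:main} might look like artifacts: the threshold $\lambda\asymp\tau R^2/n$, the use of $\tau$ rather than $\tau_0$ in the bias, and the remainder $\rho$.
The following examples, proved in Appendix~\ref{app:examples}, show that none can simply be removed.

\begin{proposition}\label{prop:examples}
There are finite Markov chains satisfying Assumptions~\ref{ass:bounded} and~\ref{ass:markov}, with noiseless responses $Y_t=\ip{\theta^*}{X_t}$, of each of the following kinds.
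\begin{enumerate}
\item[(a)] For any $\tau\geq2$, $n\geq2\tau$ and $R,\lambda>0$, a reversible chain with $\E[\risk(\wh\theta_\lambda)]\geq c(1+\kappa)A_\lambda>0$.
\item[(b)] For any $n\geq2$, a reversible chain with $\kappa_0\leq28$ and $\E[\risk(\wh\theta_\lambda)]\geq c\,nA_\lambda>0$.
\item[(c)] For any $n\geq16$, a chain with $\tau=1$, $\kappa=2$ and $\E[\risk(\wh\theta_\lambda)]\geq c(\log n)A_\lambda>0$.
\end{enumerate}
\end{proposition}

Thus the variance part of~\eqref{eq:MR} rests only on correlations, whereas its bias part is sensitive to mixing in both directions of time.
We do not claim that the powers of $\kappa$ in our bounds are optimal for large $\kappa$.
Our results also assume a stationary start and, like~\eqref{eq:MR}, hold in expectation only.

\paragraph*{Further comments and related work.}
For independent data, bounds involving the population bias can be obtained by concentration of the sample covariance~\cite{CDV,HKZ}.
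Those of~\cite{HKZ} also involve $\dtwo$.
They hold with high probability, under a sample size condition that carries a logarithmic factor but can exploit a leverage bound smaller than $R^2/\lambda$.
Deterministic equivalents valid for smaller $\lambda$ are known for independent data under stronger assumptions on the features~\cite{CM,MS}.

For dependent data, rates for kernel ridge regression under mixing conditions are given in~\cite{BZ,SL}.
The closest setting to ours is that of~\cite{KVR,KBVR}, which give high-probability bounds from a Markov trajectory when $\lambda$ or $n$ exceeds a threshold.
That the mixing time can be confined to lower-order terms was shown by Ziemann and Tu~\cite{ZT} for martingale noise, and in~\cite{ZTPM,ZTPM2} for misspecified models.
Our quantity $V$ is a regularized analogue of the noise level in~\cite{ZTPM}.
That paper treats ordinary least squares for general $\beta$-mixing data, with high probability, a dimension-dependent burn-in and a leading constant that can be brought close to~$2$.
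To our knowledge, these works do not give a bound of the form~\eqref{eq:MR} for dependent data, that is, one valid for every $\lambda$, free of dimensional and logarithmic factors, and with leading constant tending to~$1$.

Several ingredients of our proofs are known.
Passing from training to test error by stability is the approach of~\cite{MR}, and deleting a block of observations to study stability under mixing appears in~\cite{MoRo}.
The upper bound on $\norm v_G^2$ in Lemma~\ref{lem:variance} is the dual formulation of ridge regression, used for instance for quadrature in~\cite{Bach}.
Lemma~\ref{lem:weights} adapts the splitting technique~\cite{AN,Num}; see~\cite{ALW} for relations between mixing and minorization.
The square-root gain in~\eqref{eq:gain} is the mechanism behind Ibragimov's covariance inequality~\cite{Ibr}.

\appendix
\section{Mixing and regeneration weights}\label{app:mixing}

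We first recall some standard consequences of Assumption~\ref{ass:markov}.
Let $\beta_k(z)=\tv{P^k(z,\cdot)-\pi}$ and $\beta^*_k(z)=\tv{P_*^k(z,\cdot)-\pi}$.
Consider the absolutely continuous part of the law of $(Z_0,Z_k)$ with respect to $\pi\otimes\pi$, and let $h_k$ be its density truncated at $1$.
By disintegration, for almost all $z$ and $z'$, we have $P^k(z,\cdot)\geq h_k(z,\cdot)\pi$ and
\begin{equation}\label{eq:density}
\beta_k(z)=\int(1-h_k(z,\cdot))\,d\pi,\qquad
\beta_k^*(z')=\int(1-h_k(\cdot,z'))\,d\pi .
\end{equation}

\begin{lemma}\label{lem:mixing}
We have $\beta_k\leq2^{-\lfloor k/\tau\rfloor}$ almost everywhere, $\int\beta_k^*\,d\pi\leq2^{-\lfloor k/\tau\rfloor}$, and $\tau_0\leq14\tau$.
If mixing is two-sided, then $\beta_k^*\leq2^{-\lfloor k/\tau\rfloor}$ almost everywhere.
\end{lemma}

\begin{proof}
Let $\Pi f=\int f\,d\pi$.
The operator $P^\tau-\Pi$ has norm at most $1/2$ on $L^\infty(\pi)$, and $P^{j\tau}-\Pi=(P^\tau-\Pi)^j$ for $j\geq1$.
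As $\beta_k$ is nonincreasing in $k$, the first bound follows.
The same argument applies to $P_*$ in the two-sided case.
By~\eqref{eq:density}, $\beta_k$ and $\beta_k^*$ always have the same integral.
Finally, if $\Pi f=0$, Cauchy--Schwarz gives $|P^kf|^2\leq2\beta_k\,(P^kf^2+\Pi f^2)$.
Hence $\norm{P^kf}_{L^2}\leq2\cdot2^{-\lfloor k/\tau\rfloor/2}\norm f_{L^2}$, and
\[
\tau_0\leq1+4\sum_{k\geq1}2^{-\lfloor k/\tau\rfloor/2}\leq\frac{4\tau}{1-2^{-1/2}}\leq14\tau .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $k=m/2$, so that $2^{-\lfloor k/\tau\rfloor}\leq s/2$.
Using~\eqref{eq:density} and the inequality $hh'\geq h+h'-1$ on $[0,1]^2$, we get for almost every $z$,
\[
P^m(z,dz')\geq\Big(\int h_k(z,\cdot)\,h_k(\cdot,z')\,d\pi\Big)\pi(dz')\geq\big(1-s/2-\beta^*_k(z')\big)_+\pi(dz').
\]
Let $\nu=(1-s)\pi$ if mixing is two-sided, and let $\nu$ be the measure on the right otherwise.
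In both cases $\nu$ has mass at least $1-s$, and $\pi\otimes\nu$ is at most the law of $(Z_0,Z_m)$.
Let $q\in[0,1]$ be the density of $\pi\otimes\nu$ with respect to this law.
Weighting by $q_t$ turns the law of $(Z_t,Z_{t+m})$ into $\pi\otimes\nu$, and (i) follows from the Markov property.

We also have $\E[q_t\,|\,(Z_i)_{i\leq t}]\geq1-s$.
Since $e^x\leq1+2x$ on $[0,1]$, this gives $\E[e^{1-q_t}\,|\,(Z_i)_{i\leq t}]\leq e^{2s}$.
Split a finite set $T\subset\Z$ into its $m$ residue classes modulo $m$.
Successive conditioning within each class, followed by H\"older's inequality across classes, yields
\begin{equation}\label{eq:mgf}
\E\exp\Big(\frac1m\sum_{t\in T}(1-q_t)\Big)\leq e^{2s|T|/m}.
\end{equation}
By Markov's inequality, $\P(\Gamma)\leq e^{-sn/m}$.
Cauchy--Schwarz then proves (ii) for $p=2$.

If mixing is two-sided, then in addition $\E[q_t\,|\,(Z_i)_{i\geq t+m}]=1-s$.
Write $J=[j,j']$ and condition on $(Z_i)_{i\in J}$.
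Inequality~\eqref{eq:mgf} remains valid for $T_+=\{t\in[1,n]:t\geq j'\}$.
By conditioning backwards in time, it also holds for $T_-=\{t\in[1,n]:t+m\leq j\}$.
The two sums are conditionally independent, and at most $2m$ indices of $[1,n]$ lie outside $T_+\cup T_-$.
Thus $\P(\Gamma\,|\,(Z_i)_{i\in J})\leq e^{2-sn/m}$, which proves (ii) for $p=1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

\paragraph*{Part (a).}
Take the state space $\{0,1\}$ with $\pi(1)=\tau/n$.
At each step, the state is redrawn from $\pi$ with probability $2/\tau$, and is kept otherwise.
This chain is reversible, and $(1-2/\tau)^\tau\leq1/4$.
Let $X_t=RZ_t$ and $\theta^*=1$, so that $\Sigma=\kappa\lambda$ and $A_\lambda=\kappa\lambda/(1+\kappa)$.
With probability $(1-\tau/n)(1-2/n)^{n-1}\geq c$, all covariates vanish.
On this event, $\risk(\wh\theta_\lambda)=\kappa\lambda=(1+\kappa)A_\lambda$.

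\paragraph*{Part (b).}
Consider the walk on $\{0,\dots,n\}$ that steps up with probability $1/4$ and down with probability $3/4$, staying in place when the step is impossible.
It is reversible with $\pi(i)\propto3^{-i}$.
Its eigenvalues other than $1$ are $\frac{\sqrt3}2\cos\frac{j\pi}{n+1}$, $1\leq j\leq n$ \cite[Section~XVI.3]{Fel}.
Hence $\tau_0\leq(2+\sqrt3)/(2-\sqrt3)\leq14$.
Let $\varphi(0)=(1,0)$, $\varphi(n)=(1,1)$, and $\varphi=0$ elsewhere.
Take $\theta^*=(0,1)$, $R^2=2$ and $\lambda=1/n$.
Then $\kappa_0\leq28$ and $0<A_\lambda\leq\risk(0)=\pi(n)$.

Let $K$ be the number of visits to the state $n$ in the sample.
Since $\E K=n\pi(n)\leq1$ and $\Var K\leq14\,\E K$, we have $\P(K\geq1)\geq(\E K)^2/\E K^2\geq n\pi(n)/15$.
When $K\geq1$, the sample is too short to contain the state $0$, so $\wh\theta_\lambda=\frac K{1+2K}(1,1)$.
In this case $\risk(\wh\theta_\lambda)\geq\pi(0)/9\geq2/27$, and the claim follows.

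\paragraph*{Part (c).}
Let $J=\lfloor\log_2n\rfloor-2$, so that $2^{J+1}\leq n/2\leq n-J-1$.
The chain has \emph{free} states $f_0,\dots,f_J$ and \emph{rungs} $1,\dots,n$.
Let $\mu(f_i)=2^{-i}$ for $1\leq i\leq J$, and $\mu(f_0)=2^{-J}$.
With probability $1/n$, the chain moves from a free state to rung $1$, or from a rung $\ell<n$ to rung $\ell+1$.
Otherwise, and always from rung $n$, the next state is drawn from $\mu$.
Both $P(z,\cdot)$ and $\pi$ are at least $(1-1/n)\mu$, so we may take $\tau=1$.

Let $e_*,e_0,\dots,e_J$ be orthonormal vectors, and define the covariates as follows.
\begin{itemize}
\item For $1\leq i\leq J$, the state $f_i$ and the rungs in $(2^{i-1},2^i]$ carry $e_i$.
\item The $J+1$ rungs $n-J-1,\dots,n-1$ carry $(e_0+\dots+e_J)/\sqrt{J+1}$.
\item Rung $n$ carries $e_0+e_*$, and all remaining states carry $0$.
\end{itemize}
Take $\theta^*=e_*$, $R^2=2$ and $\lambda=1/n$.
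Then $\kappa=2$ and $0<A_\lambda\leq\risk(0)=\pi(n)$.

For $2\leq k<2^{J+1}$, let $E_k$ be the event that $Z_{n-k}$ is rung $n$ and the next $k$ states are free.
These events are disjoint, and $\P(E_k)=\pi(n)(1-1/n)^{k-1}\geq\pi(n)/2$.
Given $E_k$, the sample consists of the rungs $k+1,\dots,n$ followed by $k$ independent draws from $\mu$.
Let $n_i$ be the number of covariates equal to $e_i$, and let $a=\sum_{i=1}^J(1+n_i)^{-1}$.
On $E_k$, the coordinates of $\wh\theta_\lambda$ minimize
\[
(1-x_0-x_*)^2+x_*^2+x_0^2+(x_0+x_1+\dots+x_J)^2+\sum_{i=1}^J(1+n_i)x_i^2 .
\]
The first-order conditions give
\[
x_0=\Big(3+\frac2{1+a}\Big)^{-1}\geq\frac15,\qquad
x_i=-\frac{x_0}{(1+n_i)(1+a)}\quad(1\leq i\leq J).
\]

Now fix $1\leq j\leq J$ and $2^j\leq k<2^{j+1}$, and condition on $E_k$.
For $i\leq j$, no rung carrying $e_i$ is in the sample.
So $n_i$ is binomial with parameters $k$ and $2^{-i}$, and $(1+n_i)^{-1}$ has mean at most $2^i/(k+1)\leq2^{i-j}$.
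For $i\geq j+2$, all rungs carrying $e_i$ are in the sample, so $n_i\geq2^{i-1}$.
Bounding the term $i=j+1$ by $1$, we obtain $\E[a|E_k]\leq4$.
Also, $\E[n_j|E_k]\leq2$.
By Markov's inequality, with conditional probability at least $1/2$ we have $a\leq16$ and $n_j\leq8$, and hence $|x_j|\geq c$.
Since $\risk(\wh\theta_\lambda)\geq\pi(f_j)x_j^2\geq2^{-j-1}x_j^2$, we conclude that
\[
\E[\risk(\wh\theta_\lambda)]\geq\sum_{j=1}^J\ \sum_{2^j\leq k<2^{j+1}}c\,2^{-j}\pi(n)=cJ\pi(n)\geq c(\log n)A_\lambda .
\tag*{\qed}
\]

\end{document}
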